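# Replica Symmetry and Loss of Analyticity in the Moments of the Compressed Sensing Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica analysis of $L_p$-reconstruction starts from a generating function $\Phi(n,\beta)=N^{-1}\ln \mathbb E Z^n$. We study this function rigorously for rotationally invariant $P\times N$ matrices with $P/N\to\alpha\in(0,1)$. For all $p>0$, $\beta>0$ and real $n\ge1$, its limit is the replica symmetric one. For $p=1$ and $n=\nu/\beta>0$, with $\beta\to\infty$ after $N\to\infty$, the limit is the largest value among the replica symmetric solutions, including the successful one. Nevertheless, analyticity in $n$ can fail. For $p=1$, large $\beta$ and a fixed typical signal, every subsequential limit has a corner at some $n$ of order $1/\beta$, throughout the phase of successful reconstruction. When the signal is also averaged, the same holds under an explicit condition. Gaussian non-zero elements satisfy it for small $\alpha$, and $\pm1$ elements satisfy it for every $\alpha$ when their density is close to one.

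## I. Introduction

Consider a sparse vector $x^0\in\mathbb R^N$ observed through $y=Fx^0\in\mathbb R^P$. The $L_p$-reconstruction minimizes $\|x\|_p=\sum_i|x_i|^p$ subject to $Fx=y$. Kabashima, Wadayama and Tanaka [1] assessed it through the partition function

$$Z=\int e^{-\beta\|x\|_p}\,\delta(Fx-y)\,dx .$$

They computed $N^{-1}\ln\mathbb EZ^n$ for integer $n$ under the replica symmetric (RS) ansatz, continued the expression to real $n$, and let $n\to0$ and $\beta\to\infty$. For $p=1$ this gave the reconstruction limit

$$\alpha_c(\rho)=\min_{t\ge0}\{\rho(1+t^2)+(1-\rho)\mathbb E(|\xi|-t)_+^2\},$$

where $\rho$ is the density of non-zero elements and $\xi$ is standard normal. Analyticity in $n$ remains a working assumption in this field [2].

Several *conclusions* of the replica method are now theorems. They include the $L_1$ threshold [3], [4], the typical error of $L_1$ interpolation [5] and the Bayes-optimal error [6]. Exponents of the probability of exact $L_1$ recovery are also known [3], [7]. These results do not evaluate the moments of $Z$. Moments have been studied in other models: integer moments in the Sherrington–Kirkpatrick model [8], real moments in Gaussian spin glasses [9], and a transition in $n$ in the random energy model [10].

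We ask whether the two *premises* of the calculation in [1] hold. Are the moments replica symmetric, and is their exponent analytic in $n$?

Replica symmetry turns out to be exact for all real $n\ge1$, even in the non-convex range $0<p<1$ (Theorem 1). For $p=1$ it is also exact in the zero-temperature limit with $n\beta>0$ fixed (Theorem 2). Analyticity fails for $p=1$ and large $\beta$ under the conditions of Theorem 3, although the optimization problem is convex. We do not determine the limit for $0<n<1$ at finite $\beta$.

Section II defines the model. Section III develops the two methods of evaluation. Section IV proves the theorems and discusses them, and Section V summarizes.

## II. Model definition

Let $X$ have distribution $(1-\rho)\delta_0+\rho r$, where $0<\rho<1$ and $r$ has unit second moment and no atom at zero. As in [1], $F=UDV^{\rm T}$ has full row rank and $V$ is uniform on the orthogonal group. We take $D$ deterministic, with $N^{-1}\ln\det DD^{\rm T}$ convergent, and $P/N\to\alpha\in(0,1)$.

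The kernel $\mathcal E$ of $F$ is a uniform subspace of dimension $M=N-P$, and

$$Z=\det(DD^{\rm T})^{-1/2}S,\qquad S=\int_{\mathcal E}e^{-\beta\|x^0+v\|_p}\,dv .$$

The determinant contributes only a term linear in $n$, so we study

$$\Phi_N(n,\beta)=N^{-1}\ln\mathbb ES^n .$$

We treat two averages.

- **(J)** The elements of $x^0$ are independent copies of $X$, independent of $F$, and $\mathbb E$ averages over both $F$ and $x^0$. This is the convention of [1]. Put $\mathsf L\psi=\ln\mathbb E\psi(X)$.
- **(C)** The signal is fixed and typical: its empirical distribution tends to that of $X$, and its mean square and density of non-zero elements both tend to $\rho$. Only $F$ is averaged. Put $\mathsf L\psi=\mathbb E\ln\psi(X)$.

We write $f_u$ for the convolution of $f$ with the centered Gaussian density of covariance $uI$, and $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. The Euclidean norm is $|\cdot|$, and $z$ is a standard Gaussian vector independent of everything else. Constants $K$ do not depend on $N$ and may change between lines.

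## III. Analysis of the moments

### A. Sections of a general function

For $n\ge1$ we need neither convexity nor a product structure. Define $S_n(f)=\mathbb E(\int_{\mathcal E}f)^n$ and

$$R_n(f)=e^{nNH(P/N)/2}\sup_{u>0,\,q\ge0}(2\pi u)^{(n-1)M/2}\,(2\pi(u+nq))^{M/2}\;\mathbb E f_u(\sqrt q\,z)^n .$$

**Proposition 1.** *Fix real $n\ge1$ and $K_0>0$. Let $f\ge0$ be a random measurable function on $\mathbb R^N$, independent of $\mathcal E$. Suppose that $f\le e^{K_0N}$, that $\int_Lf\le e^{K_0N}$ for every linear subspace $L$, and that $R_n(f)\ge e^{-K_0N}$. Then*

$$S_n(f)=e^{o(N)}R_n(f).$$

The proof exchanges the constraints one at a time for an optimized Gaussian weight. Adapting the weight follows the idea of [11]. Obtaining concentration from second derivatives at a maximum follows the Hamilton–Jacobi approach [12].

*Proof.* **Step 1: reduction.** For $0\le g\le f$ we have $(2\pi u)^{M/2}g_u\le e^{K_0N}$. This follows from the bound on $f$ when $2\pi u\le1$, and from the bound on $\int f$ otherwise. With $u+nq\le n(u+q)$ and Jensen's inequality, we obtain

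$$R_1(g)^n\le R_n(g)\le e^{K(n-1)N}R_1(g),$$

where $K$ is independent of $n$. The same inequalities hold for $S_n$. Hence the case $n=1$ follows by letting $n\downarrow1$, and we assume $n>1$.

Both $S_1(g)$ and $R_1(g)$ are at most $e^{KN}\mathbb E\int g(v)(\sqrt N/|v|)^Pdv$. For $S_1$ use polar coordinates, and for $R_1$ maximize the Gaussian kernel over its variance. Thus $g=f1_{\{|v|>K_1\sqrt N\}}$ has $S_n(g),R_n(g)\le e^{KN}K_1^{-P}$.

The functionals $S_n^{1/n}$ and $R_n^{1/n}$ are monotone, homogeneous and subadditive. Choosing $K_1$ and then $K_2$ large, we may therefore replace $f$ by $(f+e^{-K_2N})1_{\{|v|\le K_1\sqrt N\}}$. From now on $f$ vanishes outside this ball, and $|\ln f|\le KN$ inside it.

**Step 2: derivatives.** Let $G_k$ have independent rows $g_1,\dots,g_k\sim\mathcal N(0,I/N)$ and kernel $\mathcal E_k$. For $k\le P$ and $s\ge0$, put

$$Z_k=\det(G_kG_k^{\rm T})^{-1/2}\int_{\mathcal E_k}f(v)\,e^{\sqrt s\,z\cdot v-(c+s)|v|^2/2}dv,\qquad L_k(c,s)=\ln\mathbb EZ_k^n .$$

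The determinant is independent of $\mathcal E_k$ and is distributed as a product of independent variables $\chi^2_{N-i}/N$, $0\le i<k$. In particular,

$$L_P(0,0)=\ln S_n(f)+\tfrac{nN}2[\alpha+(1-\alpha)\ln(1-\alpha)]+o(N).\tag{1}$$

Let $\langle\cdot\rangle$ be the average under the normalized integrand, with mean $m$ and covariance $\Sigma$. Let $\mathbb E_k$ weight the disorder by $Z_k^n$ and then draw independent samples $v^1,v^2,\dots$ from $\langle\cdot\rangle$. Direct differentiation gives

$$\partial_cL_k=-\tfrac n2\mathbb E_k|v^1|^2,\qquad \partial_c^2L_k\ge\tfrac n4\operatorname{Var}_k|v^1|^2.\tag{2}$$

Realize $\sqrt s\,z$ as a Brownian motion $B_s$. As in stochastic localization [13], Itô's formula gives $dZ_k=Z_k\,m\cdot dB$ and $dm=\Sigma(dB-m\,ds)$. Applying it to $Z_k^n$ and $Z_k^n|m|^2$ yields, with $n_2=n(n-1)/2$,

$$\partial_sL_k=n_2\,\mathbb E_k|m|^2=n_2\,\mathbb E_k(v^1\cdot v^2),\tag{3}$$

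$$\partial_s^2L_k=n_2\,\mathbb E_k[\operatorname{tr}\Sigma^2+2(n-1)m^{\rm T}\Sigma m]+n_2^2\operatorname{Var}_k|m|^2\ \ge\ K^{-1}\operatorname{Var}_k(v^1\cdot v^2).\tag{4}$$

The inequality uses $n>1$ and the fact that $v^1\cdot v^2$ has conditional variance $\operatorname{tr}\Sigma^2+2m^{\rm T}\Sigma m$. Derivatives at $s=0$ are one-sided.

We also use the coordinates $a=c+s$ and $b=c-(n-1)s$. In these,

$$\partial_aL_k=-\tfrac{n-1}2\mathbb E_k\operatorname{tr}\Sigma,\qquad \partial_bL_k=-\tfrac12\mathbb E_k(\operatorname{tr}\Sigma+n|m|^2).$$

So $L_k$ is decreasing and $KN$-Lipschitz in $a$ and $b$.

**Step 3: one additional constraint.** Let $(c,s)$ stay bounded and put $Y=Z_{k+1}/Z_k$, so that $L_{k+1}-L_k=\ln\mathbb E_kY^n$. For a fixed integer $j$, the linear Blaschke–Petkantschin formula [14] gives

$$\mathbb E_{g_{k+1}}Y^j=(2\pi)^{-j/2}\langle\det T_j^{-1/2}\rangle,\qquad T_j=(v^i\cdot v^l/N)_{i,l\le j}.\tag{5}$$

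The quantity averaged on the right is the density at zero of $(g_{k+1}\cdot v^i)_{i\le j}$.

Put $\zeta=1+|z|/\sqrt N$ and $d=N-k$. The density of $\langle\cdot\rangle$ relative to the uniform law on the ball in $\mathcal E_k$ is at most $e^{KN\zeta}$. Under that uniform law, the distance to an $l$-dimensional subspace $L\subset\mathcal E_k$ is below $\varepsilon K_1\sqrt N$ with probability at most $2^{d/2}\varepsilon^{d-l}$. Since $d$ is proportional to $N$, it follows that

$$\langle N/\operatorname{dist}(v,L)^2\rangle\le e^{K\zeta}\qquad(l<j).$$

Writing $\det T_j$ as a product of squared distances gives $\langle\det T_j^{-1}\rangle\le e^{jK\zeta}$.

Under $\mathbb E_k$, the density of $z$ relative to the Gaussian law is also at most $e^{KN\zeta}$. Hence each exponential moment of $\zeta$ is bounded in $N$. So $\det T_j^{-1/2}$ is uniformly integrable and each moment of $Y$ is bounded. Also $\mathbb E_kY\ge(2\pi K_1^2)^{-1/2}$. Therefore

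$$|L_{k+1}-L_k|\le K.\tag{6}$$

Suppose now that $|v^1|^2/N\to V+Q$ and $v^1\cdot v^2/N\to Q$ in probability under $\mathbb E_k$, with $V>0$ and $Q\ge0$. By (5), the integer moments of $Y$ converge to those of the bounded variable $(2\pi V)^{-1/2}e^{-Q\xi^2/(2V)}$. The method of moments and uniform integrability give

$$L_{k+1}-L_k\to-\tfrac{n-1}2\ln(2\pi V)-\tfrac12\ln\big(2\pi(V+nQ)\big).\tag{7}$$

**Step 4: interpolation.** Extend $L_k$ piecewise linearly to $L_t$, $t\in[0,P]$. Fix $0<\eta<(1-\alpha)/2$ and put $\gamma=\eta+(P-t)/N$. On $0<b\le a$, define

$$U_\gamma=\frac\gamma2\Big[(n-1)\ln\frac{ea}{2\pi\gamma}+\ln\frac{eb}{2\pi\gamma}\Big],\qquad \Psi(t)=\sup_{a,b}(L_t+NU_\gamma).$$

A Gaussian integration, together with the Lipschitz bound when $a$ or $b$ is below one, gives

$$L_t\le KN-\tfrac{N-t}2[(n-1)\ln^+a+\ln^+b].$$

At $a=b=1$ we have $L_t\ge-KN$, and $N-t-N\gamma\ge(1-\alpha)N/3$ for large $N$. Thus the supremum is attained, and every maximizer satisfies

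$$e^{-K/\gamma}\le b\le a\le K,\tag{8}$$

with $K$ independent of $\eta$.

At $t=P$, monotonicity of $L_P$, (8) and the trial point $a=b=\eta$ give

$$\Psi(P)=L_P(0,0)+O(N\eta\ln(1/\eta)).$$

At $t=0$, (8) allows us to replace $\gamma$ by $P/N$ at a cost $O(\eta N)$. Completing the square, with $u=1/a$ and $u+nq=1/b$, shows that

$$L_0=\tfrac N2\big[(n-1)\ln(2\pi u)+\ln(2\pi(u+nq))\big]+\ln\mathbb Ef_u(\sqrt q\,z)^n.$$

Comparing with (1), we obtain

$$\Psi(P)-\Psi(0)=\ln S_n(f)-\ln R_n(f)+O(N\eta\ln(1/\eta))+o(N).\tag{9}$$

**Step 5: $\Psi$ is almost constant.** Constants may now depend on $\eta$. By (6) and (8), $\Psi$ is $K$-Lipschitz. Fix $\delta\in(0,1)$ and let $t\in(k,k+1-\delta)$ be a point of differentiability. At any maximizer $(c,s)$,

$$\Psi'(t)=L_{k+1}-L_k-\partial_\gamma U_\gamma .$$

Both first derivatives of $L_t+NU_\gamma$ vanish there. This is true even if $s=0$, because then $\partial_sU_\gamma=0$ and $\partial_sL_t\ge0$. The two pure second derivatives are therefore non-positive. Those of $L_{k+1}$ are non-negative and those of $U_\gamma$ are bounded, so $\partial_c^2L_k,\ \partial_s^2L_k\le KN/\delta$. By (2) and (4), both $|v^1|^2/N$ and $v^1\cdot v^2/N$ concentrate under $\mathbb E_k$.

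To find their means, note from (6) that $(c,s)$ maximizes $L_k+NU_\gamma$ locally up to an additive $K$. Move either coordinate by $\pm N^{-1/2}$ and use convexity of $L_k$ in that coordinate. Both first derivatives of $L_k+NU_\gamma$ are then $O(\sqrt N)$. If $s<N^{-1/2}$, the downward move is replaced by the bound

$$\partial_s(L_k+NU_\gamma)\ge N\partial_sU_\gamma\ge-K\sqrt N.$$

By (2) and (3), the means correspond to $V=\gamma/a$ and $V+nQ=\gamma/b$. These stay in a compact subset of $(0,\infty)$. Applying (7) along subsequences gives $\Psi'(t)=o(1)$, uniformly over such $t$.

Hence $|\Psi(P)-\Psi(0)|\le K\delta N+o(N)$. In (9), let $N\to\infty$, then $\delta\to0$, then $\eta\to0$. ∎

### B. The minimized $L_1$-norm

Let $\hat x$ be the $L_1$-reconstruction. Since only $\mathcal E$ matters, we may take $F$ standard Gaussian. By general position, $\hat x$ is almost surely unique. It either equals $x^0$ or has exactly $P$ non-zero elements, on a set that does not contain the support of $x^0$. In the second case there is a unique subgradient $w\in\partial\|\hat x\|_1\cap\mathcal E^\perp$.

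Let $\mathcal C\subset\mathbb R^2$ be the graph of the subdifferential of $|x|$, equipped with arc length. For $(x,w)\in\mathcal C^N$, write $T=\{i:x_i\ne0\}$, $v=x-x^0$ and $\ell=|x^0_{T^c}|$.

**Lemma 2.** *Given $x^0$, the law of $(\hat x,w)$ on the event $\hat x\ne x^0$ is*

$$\frac{\Gamma(\frac{P+1}2)\Gamma(\frac{M+1}2)}{\pi^{N/2}}\;\frac{P\ell^2+(w_T\cdot v_T)^2}{|v|^{P+1}|w|^{M+1}}\;1_{\{|T|=P,\ \ell>0\}}\,\delta(v\cdot w)\,d\mathcal C^N.\tag{10}$$

This is a calculation with the matrix $t$-distribution [15]. A joint density of estimator and subgradient was used for the Lasso in [16].

*Proof.* Fix $T$ with $\ell>0$ and signs $\sigma\in\{\pm1\}^T$. With $\mathcal A=F_T^{-1}F_{T^c}$, the basic solution has $v_T=\mathcal Ax^0_{T^c}$, $w_T=\sigma$ and $w_{T^c}=\mathcal A^{\rm T}\sigma$. It is optimal exactly when $(x,w)\in\mathcal C^N$.

After rotations, $v_T/\ell$ is the first column $k=(t,k')$ of $\mathcal A$, and $w_{T^c}/\sqrt P$ is its first row $(t,k'')$. The column has the Cauchy density

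$$\Gamma(\tfrac{P+1}2)\pi^{-(P+1)/2}(1+|k|^2)^{-(P+1)/2}.\tag{11}$$

Given $k$, the density of $F_T$ is proportional to $|\det F_T|\exp(-\frac12\operatorname{tr}F_T(I+kk^{\rm T})F_T^{\rm T})$. Thus $F_T^{\rm T}F_T$ is Wishart with $P+1$ degrees of freedom and scale $(I+kk^{\rm T})^{-1}$. The $(1,1)$ element of its inverse is distributed as $(1+t^2)/\chi_2^2$. That element is the conditional variance of the independent Gaussian entries of $k''$. Hence $k''$, given $k$, has density

$$\Gamma(\tfrac{M+1}2)\pi^{-(M-1)/2}(1+t^2)(1+t^2+|k''|^2)^{-(M+1)/2}.$$

Multiply the densities and rescale. If $t'$ denotes the first coordinate of the row, then $v\cdot w=\ell\sqrt P(t-t')$, which supplies the remaining Jacobian. ∎

Fix $\nu>0$. For $A,B,\theta>0$ and $C\in\mathbb R$, parametrize $\mathcal C$ by $h=x+\theta w$ and define

$$\mathcal G=\frac\alpha2\ln A+\frac{1-\alpha}2\ln\frac B{\theta^2}+\mathsf L\int e^{-\nu|x|-Av^2/2-Bw^2/2-Cvw}\frac{dh}{\sqrt{2\pi}},\qquad v=x-X.$$

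An overbar denotes the average under this one-site weight. It is normalized jointly with $X$ in (J), and for each $X$ in (C). With $\iota=1_{\{x\ne0\}}$, put

$$D_A=A\overline{v^2}-\alpha,\quad D_B=B\overline{w^2}-(1-\alpha),\quad D_C=\overline{vw},\quad D_\theta=\bar\iota-\alpha .$$

The conditional moments of $v$ are bounded uniformly in $X$, so $\mathcal G$ is smooth, and

$$d\mathcal G=-\tfrac12D_A\,d\ln A-\tfrac12D_B\,d\ln B-D_C\,dC-D_\theta\,d\ln\theta.\tag{12}$$

In $(C,\ln\theta)$ its Hessian is a positive definite covariance matrix. It is also coercive in these variables, because $vw$ takes every value in $(-|X|,|X|)$ both for $\iota=0$ and for $\iota=1$. Hence $\mathcal H(A,B)=\min_{C,\theta}\mathcal G$ has a unique minimizer and is smooth. Write $\varphi_s=\mathsf Le^{-\nu|X|}$ for the value of the successful solution.

**Proposition 3.** *In both (J) and (C),*

$$\varphi(\nu):=\lim_{N\to\infty}N^{-1}\ln\mathbb Ee^{-\nu\|\hat x\|_1}=\max\{\varphi_s,\ \sup\mathcal H\}.$$

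*If $\sup\mathcal H>\varphi_s$, the supremum is attained.*

*Proof.* Put

$$W_{A,B}=(2\pi)^{-N/2}A^{P/2}B^{M/2}e^{-\nu\|x\|_1-A|v|^2/2-B|w|^2/2}.$$

By Stirling's formula, $e^{-\nu\|x\|_1}$ times the density in (10) equals

$$e^{O(1)}\,\frac{P\ell^2+(w_T\cdot v_T)^2}{|v||w|}\,\max_{A,B}W_{A,B}.$$

The fraction is at most $\sqrt P|v|$, and the maximum occurs at $A=P/|v|^2$, $B=M/|w|^2$. Moreover,

$$\mathbb E\int W_{A,B}\,e^{-Cv\cdot w}\theta^{P-|T|}d\mathcal C^N=e^{N\mathcal G+o(N)}.\tag{13}$$

To handle the delta function we use the shift $x_T\mapsto x_T+tw_T$, $t\ge0$. It preserves volume and signs, and increases $v\cdot w$ by $t|T|$.

*Upper bound.* Fix a small $\varepsilon>0$. The event $|v|\le\varepsilon\sqrt N$ contributes at most $e^{N(\varphi_s+\nu\varepsilon)+o(N)}$. Elsewhere, shifts with $t\le1/N$ change the weight $|v|\max W_{A,B}$ by a bounded factor. Averaging over them replaces $\delta(v\cdot w)$ by $K1_{\{0\le v\cdot w\le1\}}$.

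The region $|v|>\sqrt N/\varepsilon$ contributes at most $e^{KN+o(N)}\varepsilon^{P}$, with $K$ independent of $\varepsilon$. Here we use $|w|^2\ge P$ and the integrability of $e^{-\nu|x|}$ on $\mathcal C$.

In the remaining region the maximizing $(A,B)$ lies in a compact set. A fixed finite grid therefore attains the maximum up to a factor $e^{\varepsilon N}$. At each grid point apply (13) with the minimizing $(C,\theta)$. Letting $\varepsilon\to0$ gives the upper bound.

*Lower bound.* The bound $\varphi_s$ follows from $\|\hat x\|_1\le\|x^0\|_1$. Fix $(A,B)$. By the inverse function theorem we can choose $(C,\theta)$ near the minimizer with $\overline{vw}=-\varepsilon$ and $\bar\iota=\alpha+\varepsilon$. By the law of large numbers, almost all of the integral (13) comes from the set where

$$P\le|T|\le P+2\varepsilon N,\quad -2\varepsilon N\le v\cdot w\le0,\quad |v|\le K\sqrt N,\quad \ell\ge1 .$$

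On this set $e^{-Cv\cdot w}\theta^{P-|T|}=e^{O(\varepsilon N)}$. A shift with $t=O(\varepsilon)$ takes each point to the surface $v\cdot w=0$ and changes $W_{A,B}$ by a factor $e^{O(\varepsilon N)}$.

Apply Fubini's theorem along the shifts, and then Lemma 2 with $P'=|T|$ measurements. The sum of $\mathbb Ee^{-\nu\|\hat x\|_1}$ over $P\le P'\le P+2\varepsilon N$ is at least $e^{N(\mathcal H-O(\varepsilon))}$. Each term is at most the one for $P'=P$, because additional constraints increase the minimum. Let $\varepsilon\to0$.

*Attainment.* At the minimizer $\alpha\le\overline{w^2}\le1$, so (12) lets us restrict $B$ to $[1-\alpha,(1-\alpha)/\alpha]$. Taking $C=0$ and $\theta=1$ gives $\mathcal H\le\frac\alpha2\ln A+K$. Taking $C=\sqrt{AB}$ and $\theta=\sqrt{B/A}$ turns the quadratic part of the exponent into $-A(h-X)^2/2$. This gives $\mathcal H\le\varphi_s+O(A^{-1/2})$ as $A\to\infty$. A supremum above $\varphi_s$ is therefore attained. ∎

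## IV. Results

### A. Exact formulas

#### 1) $n\ge1$

Put $\phi(x)=e^{-\beta|x|^p}$.

**Theorem 1.** *For all $p>0$, $\beta>0$ and real $n\ge1$, in both (J) and (C),*

$$\lim_{N\to\infty}\Phi_N(n,\beta)=\max_{u>0,\,q\ge0}\Big\{\frac n2H(\alpha)+\frac{1-\alpha}2\Big[n\ln(2\pi u)+\ln\Big(1+\frac{nq}u\Big)\Big]+\mathsf L\,\mathbb E_\xi\,\phi_u(X+\sqrt q\,\xi)^n\Big\}.$$

For integer $n$ this is the RS expression: $1/u$ and $1/(u+nq)$ are the two eigenvalues of the matrix conjugate to the error overlaps.

*Proof.* Take $f(v)=\prod_i\phi(x_i^0+v_i)\le1$. By the Cauchy–Binet formula, a $d$-dimensional subspace $L$ projects onto some $d$ coordinates with Jacobian at least $\binom Nd^{-1/2}$. Therefore

$$\int_Lf\le\binom Nd^{1/2}\Big(\int\phi\Big)^d.\tag{14}$$

The expectation in $R_n(f)$ factorizes, with one-site factor $\psi(x)=\mathbb E_\xi\phi_u(x+\sqrt q\xi)^n$. On compact sets of $(u,q)$, the function $\ln\psi$ is jointly continuous and bounded in modulus by $K(1+x^2)$. This gives $R_n(f)\ge e^{-KN}$, and uniform convergence on such sets to the expression in braces.

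Finally,

$$\psi\le K\min(1,u^{-1/2})^{n-1}\min(1,(u+q)^{-1/2}).$$

This confines the supremum to a compact set independent of $N$. For $n=1$ only $u+q$ matters, and we may take $q=0$. Proposition 1 completes the proof. ∎

#### 2) $p=1$ and $n=\nu/\beta$

Put $J_\theta(h)=\min_x\{|x|+(x-h)^2/(2\theta)\}$. With $n=\nu/\beta$ and $u=\theta/\beta$, the expression in braces tends as $\beta\to\infty$ to

$$\mathcal Q_\nu(\theta,q)=\frac{1-\alpha}2\ln\Big(1+\frac{\nu q}\theta\Big)+\mathsf L\,\mathbb E_\xi\,e^{-\nu J_\theta(X+\sqrt q\,\xi)}.$$

**Theorem 2.** *Let $p=1$ and $\nu>0$. In both (J) and (C), $\varphi(\nu)$ is the largest of $\varphi_s$ and the values of $\mathcal Q_\nu$ at its stationary points in $\theta,q>0$. Moreover,*

$$\lim_{\beta\to\infty}\limsup_{N\to\infty}|\Phi_N(\nu/\beta,\beta)-\varphi(\nu)|=0.$$

*Proof.* By convexity, $\mathcal G=\mathcal H$ at every stationary point of $\mathcal G$. Proposition 3 thus identifies $\varphi$ as the largest of $\varphi_s$ and the stationary values of $\mathcal G$. We reduce the four variables to two. The reduction is analogous to the supersymmetric one used in counting TAP states [17].

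Put $\lambda=C/\theta-A$ and $\mu=C+\nu-B/\theta$. The $h$-derivative of the exponent in $\mathcal G$ is

$$-\big[Av+(B/\theta)w+\lambda(1-\iota)v+\mu\iota w\big].$$

Integrate by parts against $v$ and $w$, whose derivatives are $\iota$ and $(1-\iota)/\theta$. This gives

$$D_\theta=D_A+(B/\theta)D_C+\lambda\overline{(1-\iota)v^2}+\mu\,\overline{\iota vw},\tag{15}$$

$$-D_\theta/\theta=D_B/\theta+AD_C+\lambda\overline{(1-\iota)vw}+\mu\bar\iota.\tag{16}$$

At a stationary point all four $D$'s vanish. Adding $\lambda$ times (15) to $\mu$ times (16) then gives

$$\lambda^2\,\overline{(1-\iota)v^2}+\mu^2\,\bar\iota=0.$$

Both averages are positive, so $\lambda=\mu=0$.

On the surface $\lambda=\mu=0$ we have $A=C/\theta$ and $B=(C+\nu)\theta$. The exponent becomes $-\nu J_\theta(h)-A(h-X)^2/2$, and $\mathcal G=\mathcal Q_\nu(\theta,1/A)$. So every stationary point of $\mathcal G$ gives one of $\mathcal Q_\nu$.

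Conversely, by (12), stationarity along this surface means

$$2D_\theta=D_A-D_B,\qquad \frac{D_A}{C}+\frac{D_B}{C+\nu}+2D_C=0 .$$

Equations (15) and (16) give $2D_\theta=D_A-D_B+\nu D_C$. Hence $D_C=0$ and $D_A=-D_B=D_\theta$. The second stationarity equation then forces these to vanish. This proves the first assertion.

Put $C_N=\|\hat x\|_1/N$ and $\varepsilon_\beta=(2+\ln\beta)/\beta$. For $\beta\ge2$,

$$-C_N-\varepsilon_\beta\le\frac{\ln S}{\beta N}\le-(1-\beta^{-1})C_N+\varepsilon_\beta.\tag{17}$$

For the lower bound, integrate over the ball of radius $\sqrt N/\beta$ about $\hat x$. For the upper bound, use $e^{-\beta\|x\|_1}\le e^{-(\beta-1)NC_N}e^{-\|x\|_1}$ and (14). Since $\varphi$ is finite and convex, it is continuous, and the second assertion follows. ∎

### B. Loss of analyticity

The functions $\Phi_N(\cdot,\beta)$ are convex and locally bounded uniformly in $N$, so they have subsequential limits. A *corner* is a point where the one-sided derivatives differ.

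**Theorem 3.** *Let $p=1$, and assume one of the following.*

*(a) The average is (C), and $\alpha>\alpha_c(\rho)$.*

*(b) The average is (J), there are $A_0,\kappa\ge1$ with $r([-t,t])\le(A_0t)^\kappa$ for all $t>0$, and*

$$(1-\rho)^{\frac1{2\alpha}-\frac1\kappa}<\frac{\alpha^{5/2}}{330\,\kappa^2A_0}\ln\frac1{1-\rho}.\tag{18}$$

*Then there are $0<\nu_-<\nu_+$ such that, for all sufficiently large $\beta$, every subsequential limit of $\Phi_N(\cdot,\beta)$ has a corner in $[\nu_-/\beta,\nu_+/\beta]$. The function $\varphi$ has a corner in $[\nu_-,\nu_+]$.*

For Gaussian $r$, take $A_0=\kappa=1$. Then (18) holds for each $\rho$ when $\alpha$ is small enough. For $\pm1$ elements, take $A_0=1$ and $\kappa=3$. The left side is at most $(1-\rho)^{1/(6\alpha)}$, so (18) holds for all $\alpha\in(0,1)$ once $\rho$ is close enough to one.

*Proof.* We show that the lower tail of $C_N$ has a non-convex exponent. Precisely, we find $0\le c_1<c_2<c_3$ and $I_1,I_2,I_3\ge0$ such that

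$$\mathbb P(C_N\le c_i)\ge e^{-NI_i-o(N)}\ \ (i=1,3),\qquad \mathbb P(C_N\le c_2)\le e^{-NI_2+o(N)},\qquad I_2>I(c_2),\tag{19}$$

where $I$ is the affine function through $(c_1,I_1)$ and $(c_3,I_3)$.

*Step 1: (19) forces a corner.* Let $Y_N=(\beta N)^{-1}\ln S$, or $Y_N=-C_N$ for $\beta=\infty$. Let $\Lambda$ be a subsequential limit of $N^{-1}\ln\mathbb Ee^{\nu NY_N}$. Choose $c_1<c'<c''<c_2$ with $I(c')<I_2$, and put $g(\nu)=\Lambda(\nu)+\nu c'$.

By (17) and (19), $\Lambda(\nu)\ge-\nu(c_i+\varepsilon_\beta)-I_i$ for $i=1,3$. The case $i=1$ gives $g(\nu_+)>0$ for a fixed large $\nu_+$ and all large $\beta$. A convex combination of the two cases gives

$$g(\nu)\ge-I(c')-\nu\varepsilon_\beta.\tag{20}$$

For large $\beta$, the event $Y_N\ge-c''$ implies $C_N\le c_2$. Since always $Y_N\le\varepsilon_\beta$,

$$g(\nu)\le\max\{-\nu(c''-c'),\ \nu(c'+\varepsilon_\beta)-I_2\}.$$

At a fixed small $\nu$ this is bounded by a negative constant, uniformly in large $\beta$. Jensen's inequality gives $g(\nu)\ge-2\nu$. Thus the minimum of $g$ on $[0,\nu_+]$ is attained at some $\nu_*\in[\nu_-,\nu_+)$, with $\nu_->0$ independent of $\beta$.

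If $\Lambda$ were differentiable at $\nu_*$, its derivative would be $-c'$. By Chernoff's bound, $Y_N$ would concentrate at $-c'$ under the weight $e^{\nu_*NY_N}$. Removing the weight would give

$$\mathbb P(C_N\le c_2)\ge\mathbb P(Y_N\ge-c'')\ge e^{Ng(\nu_*)-o(N)}$$

along the subsequence. For large $\beta$ this contradicts (19) and (20).

*Step 2: a lower bound.* The feasible point of least Euclidean norm gives $C_N\le\operatorname{dist}(x^0,\mathcal E)/\sqrt N$. The ratio $\operatorname{dist}(x^0,\mathcal E)^2/|x^0|^2$ has law $\mathrm{Beta}(P/2,M/2)$, which is stochastically smaller than $\mathrm{Beta}(P/2,1)$. Also $|x^0|^2\le N$ with probability at least $1-\rho$ for large $N$. Therefore

$$\mathbb P(C_N\le c)\ge(1-\rho)c^P,\qquad 0<c\le1.\tag{21}$$

*Step 3: case (a).* For $\alpha>\alpha_c(\rho)$, the failure probability is at most $e^{-NI_2+o(N)}$ with $I_2=(\alpha-\alpha_c)^2/8$ [4, Theorem II and Proposition 4.5]. Put $c_0=\mathbb E|X|$ and take

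$$c_1=c_0/2,\qquad c_2=c_0-\varepsilon,\qquad c_3=c_0+\varepsilon.$$

For large $N$, the event $C_N\le c_2$ implies failure. We can take $I_3=0$ and, by (21), $I_1=\alpha\ln(1/c_1)$. Since $I(c_2)=O(\varepsilon)$, (19) holds for small $\varepsilon$.

*Step 4: case (b).* Put $\sigma_N=\|x^0\|_1/N$ and $K_\alpha=30\alpha^{-3/2}$. For large $N$,

$$\mathbb P(C_N\le c\mid x^0)\le\min\{1,(K_\alpha c/\sigma_N)^P\}.\tag{22}$$

Indeed, we may assume $\sigma_N\ge2c$. Then $\|x\|_1\le cN$ implies $|x-x^0|\ge\sigma_N\sqrt N/2$. By (11), the basic solution on each $T$ with $\ell>0$ has density at most $P^{P/2}|x-x^0|^{-P}$. Multiplying by the volume $(2cN)^P/P!$ and by $\binom NP$ gives (22).

Put

$$I_0=-\ln(1-\rho),\qquad \omega=e^{-I_0/\alpha},\qquad \sigma_*=\frac{I_0^2e^{-I_0/\kappa}}{4\kappa^2A_0}<1 .$$

The assumption on $r$ gives, for $t>0$,

$$\mathbb Ee^{-t|X|}\le1-\rho+(\kappa A_0/t)^\kappa\le\exp\big(-I_0+\kappa^2A_0e^{I_0/\kappa}/t\big).$$

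By Chernoff's bound, $\mathbb P(\sigma_N\le\sigma)\le\exp[-NI_0(1-\sqrt{\sigma/\sigma_*})_+]$.

Take $c_2=\omega\sigma_*/K_\alpha$. Averaging (22) and integrating by parts, the exponent of $\mathbb P(C_N\le c_2)$ is at most

$$\sup_{\sigma\ge\omega\sigma_*}\Big\{-I_0\big(1-\sqrt{\sigma/\sigma_*}\big)_+-\alpha\ln\frac\sigma{\omega\sigma_*}\Big\}.$$

The function in braces is convex in $\ln\sigma$ up to $\sigma_*$, equals $-I_0$ there, and decreases afterwards. Its maximum is at the left endpoint, so we can take $I_2=I_0(1-\sqrt\omega)$.

The event $x^0=0$ lets us take $c_1=0$ and $I_1=I_0$. Condition (18) implies $I_0\ge\alpha$, since otherwise its left side exceeds $e^{-1/2}$ and its right side is below $1/330$. By (21) we can therefore take $c_3=e\omega$ and $I_3=I_0-\alpha$. The inequality $I_2>I(c_2)$ now reads

$$I_0\sqrt\omega<\frac{\alpha\sigma_*}{eK_\alpha},$$

which follows from (18) because $120e<330$. ∎

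### C. Consideration

The first-order term of $\mathcal Q_\nu$ in $\nu$ is

$$-\nu\Big[\mathbb EJ_\theta(X+\sqrt q\,\xi)-\frac{(1-\alpha)q}{2\theta}\Big].$$

For Gaussian $r$, the bracket is the functional extremized in [1], evaluated at $\hat Q=\hat m=\alpha/\chi=1/\theta$ and $\hat\chi=q/\theta^2$. For $\nu>0$, Theorem 2 gives this extremization a precise rule: find all RS solutions and keep the largest value. In particular, the corner of $\varphi$ occurs although the RS formula is exact on both sides of it.

Case (a) shows why following one solution analytically is not enough. Failure has exponentially small probability, so $\varphi(\nu)=-\nu\mathbb E|X|$ exactly for small $\nu$. For $\nu\ge1$, (21) gives $\varphi(\nu)\ge-1-\alpha\ln\nu$. Large values of $\nu$ are thus governed by rare matrices that admit a feasible point of much smaller norm than $x^0$. No analytic function on $(0,\infty)$ agrees with $\varphi$ at both ends. The threshold $\alpha_c(\rho)$ itself is unaffected.

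Theorem 1 can be checked directly for $p=2$ and $\beta=1/2$ in case (C). There $S=(2\pi)^{M/2}e^{-\operatorname{dist}(x^0,\mathcal E)^2/2}$. Laplace's method for the Beta distribution gives the limit

$$\tfrac{1-\alpha}2\ln2\pi+\tfrac12\max_{0<t<1}\{H(\alpha)+\alpha\ln t+(1-\alpha)\ln(1-t)-n\rho t\}.$$

The theorem gives the same expression, with $u=(1-\alpha)/\alpha$ and $t=1/(1+u+nq)$.

## V. Summary

For rotationally invariant compression matrices, the moments of the $L_p$ partition function are replica symmetric for every $p>0$ and every real $n\ge1$. For $p=1$ the same is true in the zero-temperature limit with $n\beta>0$ fixed, provided that the dominant solution is selected. For $p=1$ and large $\beta$, analyticity fails at a replica number of order $1/\beta$. This happens throughout the successful phase for a fixed typical signal, and under the assumptions of Theorem 3(b) when the signal is averaged.

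The limit for $0<n<1$ at finite $\beta$ remains open, as does the full range of parameters with a corner under the joint average. The case $p=0$ is not covered, since its partition function with respect to Lebesgue measure is infinite.
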